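# Simple exact algorithms for equal-length jobs on uniform parallel batch machines with processing set restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**: We give short, self-contained proofs of the three theorems of S. Li (2017) on scheduling $n$ equal-length jobs with arbitrary processing sets on $m$ uniform parallel batch machines. For unequal release times, a greedy insertion procedure minimizes makespan in $O(n^2m)$ time. Its correctness follows from the pigeonhole principle, with no list of candidate values, binary search or quoted matching theorem. For equal release times, the same procedure gives algorithms that minimize the sum of non-decreasing tardiness costs in $O(n^2(n+m))$ time and their maximum in $O(n^2m\log(mn))$ time. Arithmetic operations and cost evaluations count as unit steps. Each bound implies the original one.

## 1. Introduction

An instance consists of jobs $1,\ldots,n$ of common length $p\ge0$ and batch machines $M_1,\ldots,M_m$. Job $j$ has a *release time* $r_j\ge0$ and must run without interruption on a machine in its non-empty *processing set* $\mathcal M_j$. Machine $M_i$ has a *speed* $v_i>0$ and an integer *capacity* $K_i\ge1$. It runs one batch at a time. A batch on $M_i$ holds at most $K_i$ jobs, cannot start until all of them are released, and completes all of them $p/v_i$ time units after it starts.

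Write $C_j$ for the completion time of job $j$ and $C_{\max}=\max_jC_j$ for the *makespan*. Given a *due date* $d_j$, the *tardiness* of $j$ is $T_j=\max\{C_j-d_j,0\}$. Its cost is $f_j(T_j)$, where $f_j:[0,\infty)\to[0,\infty)$ is non-decreasing. An arithmetic operation, a comparison or an evaluation of $f_j$ takes unit time, as is implicit in [1].

S. Li [1] gave exact algorithms for three problems in this model. We prove all three theorems, with the same numbering and smaller time bounds.

| Theorem | Release times | Objective | Time in [1] | Time here |
|---|---|---|---|---|
| 1 | all zero | $\sum f_j(T_j)$ | $O(n^3m+n^2m\log(mn))$ | $O(n^2(n+m))$ |
| 2 | all zero | $\max f_j(T_j)$ | $O(n^{5/2}m^{3/2}\log(mn))$ | $O(n^2m\log(mn))$ |
| 3 | arbitrary | $C_{\max}$ | $O(n^{5/2}m^{3/2}\log(mn))$ | $O(n^2m)$ |

We regard Theorem 3 as the main result. Its proof in [1] takes a set of candidate makespans from [2], sorts it and searches it by bisection. For each trial value it lays out batches, builds a bipartite graph and calls the Hopcroft–Karp algorithm [3]. The time bound rests on that citation: the ordinary augmenting-path bound on these graphs is $O(n^3m)$ per trial, which is too large when $m$ is small.

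Our proof replaces all of this with two counting arguments. First, a job that is $s$-th from the end on $M_i$ forces $C_{\max}\ge r_j+\lceil s/K_i\rceil p/v_i$, and the largest of these bounds can be met. Second, a set of jobs cannot fit into a smaller set of positions, so a search that always takes the cheapest new position never exceeds the optimum. The search makes each choice from one pointer and one job per machine.

Section 2 reviews earlier work and the origin of the ideas. Section 3 introduces the insertion procedure and treats equal release times. Section 4 treats unequal release times, and uses Section 3 only as far as Lemma 1. Section 5 concludes.

## 2. Literature Review

For equal-length jobs with processing sets and no batching, C.-L. Li [4] solved the min-sum and min-max problems with equal release times. Lee et al. [2] minimized makespan with unequal release times in $O(n^{5/2}m^{3/2}\log(mn))$ time. These are the results that [1] extends to batch machines. Li and Li [5] reduced the makespan bound to $O(n^2m\log m)$ for inclusive and tree-hierarchical processing sets. Dessouky et al. [6] obtained $O(n\log n)$ when every machine is eligible for every job. See [7] for a survey.

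For assignment problems, the alternating-tree search used below is classical. Our proof of Theorem 1 is Kuhn's Hungarian method [8], written out in full, where [1] cites successive shortest paths with Fibonacci heaps. Our min-max rule is a form of the bottleneck augmenting-path method of Derigs and Zimmermann [9].

For assignments of jobs to positions on machines, counting from the end of the schedule goes back at least to Horn [10] and Bruno et al. [11]. Aligning the batches with a common finishing time appears in [1], following [2]. Harvey et al. [12] inserted jobs one at a time to minimize makespan in $O(n^2m)$ time, for equal-length jobs on identical machines without batching or release times. Fakcharoenphol et al. [13] accelerated a min-sum search by handling all positions of a machine together, using lower envelopes and heaps.

What we add is the observation that the makespan problem is a single bottleneck assignment whose cost on each machine is a job term plus a position term. For such costs the classical search needs neither an explicit graph nor a priority queue.

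## 3. Equal release times

We begin with the procedure shared by all three algorithms. Give machine $M_i$ the *positions* $(i,1),\ldots,(i,n)$. Position $(i,s)$ belongs to batch number $\lceil s/K_i\rceil$ of $M_i$, and we put
$$t_{is}=\lceil s/K_i\rceil\,p/v_i .$$
An *assignment* places the $n$ jobs in distinct positions. Placing job $j$ in position $y$ has a cost $c(j,y)$, possibly $+\infty$, which will depend on the problem.

Starting with all positions free, we call the following procedure for $u=1,\ldots,n$.

**Insert($u$):**

Step 1. Set $S=\{u\}$ and $Y=\emptyset$.

Step 2. Select a cheapest pair $(j,y)$ with $j\in S$ and $y\notin Y$. Record $\pi(y)=j$.

Step 3. If $y$ is occupied, add $y$ to $Y$, add its occupant to $S$, and return to Step 2.

Step 4. Move job $\pi(y)$ to the free position $y$. If this job is $u$, stop. Otherwise let $y$ be the position it has just left, and repeat Step 4.

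At Step 2, the set $S$ consists of $u$ and the occupants of $Y$. Thus $|Y|<|S|\le n$, and a call makes at most $n$ selections. By the pigeonhole principle,
$$\text{every assignment places some job of } S \text{ outside } Y. \tag{1}$$

A position $y$ vacated in Step 4 lies in $Y$, and $\pi(y)$ entered $S$ before the job that left $y$. Hence Step 4 moves distinct jobs and ends with $u$. The call therefore places $u$, keeps the earlier jobs placed, refills every vacated position, and moves jobs only along selected pairs.

**Lemma 1.** *Suppose that $c(j,(i,s))=a_{ji}+b_{is}$, where $a_{ji}\in\mathbb R\cup\{+\infty\}$ and $b_{i1}\le\cdots\le b_{in}$ are real. Then the $n$ calls of Insert find, in $O(n^2m)$ time, an assignment whose largest cost is minimum.*

*Proof.* Let $OPT$ be this minimum. By (1), applied to an optimal assignment, Step 2 always has a pair of cost at most $OPT$ available. So every selected pair, and hence every pair of the final assignment, costs at most $OPT$.

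For each machine $M_i$, keep a pointer to its first position outside $Y$, and keep a job $j\in S$ with smallest $a_{ji}$. Together they form a cheapest available pair on $M_i$, and Step 2 takes the best of these $m$ pairs. Positions then enter $Y$ in order on each machine. Step 3 therefore only advances one pointer and compares the new job with the $m$ stored jobs. Each of the at most $n^2$ selections takes $O(m)$ time. □

For the rest of this section, let all $r_j=0$ and set
$$c(j,(i,s))=\begin{cases}f_j(\max\{t_{is}-d_j,0\})&\text{if }M_i\in\mathcal M_j,\\+\infty&\text{otherwise.}\end{cases}$$
This cost is non-decreasing in $s$. An assignment with finite costs exists: place each $j$ in $(i,j)$ for some $M_i\in\mathcal M_j$.

Any assignment with finite costs gives a schedule with the same job costs, by running batch $k$ of $M_i$ from $(k-1)p/v_i$ to $kp/v_i$. Conversely, given a schedule, list the jobs of $M_i$ batch by batch in processing order, and place the $s$-th in $(i,s)$. The first $s$ jobs need at least $\lceil s/K_i\rceil$ batches, so this job was completed no earlier than $t_{is}$, and its cost does not increase. For both objectives, it thus suffices to find an optimal assignment.

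We start with $\sum f_j(T_j)$. Keep numbers $\alpha_j$ and $\beta_y$, initially zero, and run Insert with the *reduced costs*
$$\bar c(j,y)=c(j,y)-\alpha_j+\beta_y .$$
At the end of each Step 2, let $\delta$ be the reduced cost of the selected pair, which is finite by (1). Add $\delta$ to $\alpha_j$ for all $j\in S$ and to $\beta_y$ for all $y\in Y$. The following hold initially, after each update and after each call:

(a) All reduced costs are non-negative.

(b) $\bar c(j,y)=0$ if $j$ occupies $y$, or if $(j,y)$ has been selected in the current call.

(c) $\beta_y\ge0$ for all $y$, and $\beta_y=0$ if $y$ is free.

Indeed, $\delta\ge0$ by (a). The update subtracts $\delta$ from the pairs over which $\delta$ was the minimum, and lowers no other pair. This preserves (a) and brings the selected pair to zero. Every other pair in (b) has both members or neither member in $S\cup Y$, so it is unchanged. Property (c) is preserved because the positions in $Y$ are occupied. Finally, Step 4 uses only selected pairs and refills the positions it vacates.

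Let $\sigma$ be the final assignment. For any assignment $\tau$, properties (a)–(c) give
$$\sum_jc(j,\tau(j))\ \ge\ \sum_j\alpha_j-\sum_j\beta_{\tau(j)}\ \ge\ \sum_j\alpha_j-\sum_y\beta_y\ =\ \sum_jc(j,\sigma(j)).$$
Thus $\sigma$ is optimal.

By (c), no free position of a machine has a smaller reduced cost, for any job, than the first free one. A call therefore needs only the occupied positions and the first free position of each machine. There are fewer than $n+m$ of these, and they can be listed in $O(mn)$ time. For each of them, keep a job of $S$ with smallest reduced cost. An update affects all jobs of $S$ equally, so the stored job need only be compared with each newcomer. Each of the at most $n^2$ selections then takes $O(n+m)$ time. This proves:

**Theorem 1.** *For equal-length jobs released at time zero, with arbitrary processing sets on uniform parallel batch machines, $\sum f_j(T_j)$ can be minimized in $O(n^2(n+m))$ time.*

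We turn to $\max f_j(T_j)$, for which we retain the binary search of [1]. Given a real number $\lambda$, let $D_{ji}$ count the positions of $M_i$ in which job $j$ costs at most $\lambda$. These are the first $D_{ji}$ positions of $M_i$. Hence an assignment has all costs at most $\lambda$ exactly when all its auxiliary costs
$$c'(j,(i,s))=-D_{ji}+s$$
are at most zero. Computing the $D_{ji}$ and applying Lemma 1 to $c'$ finds such an assignment, or shows that none exists, in $O(n^2m)$ time. The optimum is one of the at most $n^2m$ finite values of $c$. Sorting these values and searching them with $O(\log(mn))$ tests proves:

**Theorem 2.** *For equal-length jobs released at time zero, with arbitrary processing sets on uniform parallel batch machines, $\max f_j(T_j)$ can be minimized in $O(n^2m\log(mn))$ time.*

## 4. Unequal release times

Now the release times are arbitrary and the objective is $C_{\max}$. We use the same positions, but count them from the end of the schedule. Set
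$$c(j,(i,s))=\begin{cases}r_j+t_{is}&\text{if }M_i\in\mathcal M_j,\\+\infty&\text{otherwise.}\end{cases}$$

**Lemma 2.** *A schedule of makespan $\lambda$ gives an assignment whose costs are at most $\lambda$. An assignment whose largest cost is $\lambda<\infty$ gives, in $O(mn)$ time, a schedule of makespan at most $\lambda$.*

*Proof.* Given a schedule, list the jobs of $M_i$ batch by batch, beginning with the last batch, and place the $s$-th job $j$ in $(i,s)$. The first $s$ listed jobs lie in at least $\lceil s/K_i\rceil$ batches, none of which starts before $r_j$. Hence $r_j+t_{is}\le\lambda$.

Given an assignment, run batch $k$ of $M_i$, if it is non-empty, from $\lambda-kp/v_i$ to $\lambda-(k-1)p/v_i$. These batches do not overlap, respect the capacities and processing sets, and finish by $\lambda$. A job $j$ in position $(i,s)$ starts at $\lambda-t_{is}\ge r_j$. □

By Lemma 2, an assignment that minimizes the largest cost yields an optimal schedule. Lemma 1 finds one: take $b_{is}=t_{is}$, and take $a_{ji}=r_j$ if $M_i\in\mathcal M_j$ and $a_{ji}=+\infty$ otherwise. This proves:

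**Theorem 3.** *For equal-length jobs with arbitrary release times and processing sets on uniform parallel batch machines, $C_{\max}$ can be minimized in $O(n^2m)$ time.*

## 5. Conclusions

One insertion procedure proves the three theorems of [1], for arbitrary speeds, capacities and processing sets, without appeal to any outside result. For makespan, one call per job suffices, and the time bound falls by a factor of $\sqrt{mn}\,\log(mn)$. We do not claim that these bounds are the best obtainable with more elaborate flow algorithms. A natural question is whether an equally simple rule solves the problem of Theorem 2 in $O(n^2m)$ time without binary search.
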